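\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\K}{\mathbb K}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\smallskip}

\title{Sampling Heat Equations with Memory in Prescribed Time Windows: An Arithmetic Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation on a bounded domain, with a continuous memory kernel in the lower-order term, when the sampling instants must lie in a prescribed finite union $E\subset(0,+\infty)$ of compact intervals of positive length. An eigenvalue is called lost if the solutions starting in its eigenspace vanish throughout $E$. We prove that the number of distinct lost eigenvalues is bounded independently of the kernel if and only if $E$ meets every progression $\tau,2\tau,3\tau,\dots$ with $0<\tau<\min E$. In that case fewer than $18\kappa$ eigenvalues are lost, where $\kappa$ is the ratio of $\max E$ to the length of the shortest interval, rounded up. Finitely many samples over the whole domain then determine the rest of the initial datum. The linear order is optimal, since examples with two intervals lose $\kappa-2$ eigenvalues. If $E$ misses one of the progressions, a smooth compactly supported kernel loses infinitely many. For a single interval $[T,S]$, the largest possible loss is one eigenvalue when $S\ge 2T$ and is infinite when $S<2T$.

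\medskip\noindent\textbf{Keywords.} Heat equations with memory, sampling observability, backward uniqueness, convolution powers.
\end{abstract}

\section{Introduction}

Fix a bounded $C^2$ domain $\Omega\subset\mathbb R^n$, and put $\mathbb R^+:=(0,+\infty)$ and $\mathbb N^+:=\{1,2,\dots\}$. We are concerned with the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_ty-\Delta y+\int_0^tM(t-s)y(s)\,ds=0&\text{in }\mathbb R^+\times\Omega,\\
y=0&\text{on }\mathbb R^+\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
under the following hypothesis:
\begin{itemize}
\item[]$(\mathcal C)$ The kernel $M$ is real-valued and continuous on $[0,+\infty)$.
\end{itemize}
We write $y(\cdot;y_0)\in C([0,+\infty);L^2(\Omega))$ for its solution.

Our purpose is to find out how much of $y_0$ the memory can hide from an observer who may take samples only during prescribed time windows. The observer knows $M$ and is free to choose the instants within the windows.

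The question comes from the work of Ma, Wang and Zhang \cite{MWZ}. For $C^2$ kernels, they studied the two-sided sampling observability inequality
\begin{equation}\label{MWZineq}
C^{-1}\|y_0\|_{\mathcal H^{-4}}\le\sum_{i=1}^m\|y(t_i;y_0)\|_{L^2(\omega_i)}\le C\|y_0\|_{\mathcal H^{-4}}
\end{equation}
(the norm is recalled below). By \cite[Theorem 1.9]{MWZ}, suitable regions $\omega_i$ exist exactly when some $M(t_i)$ is nonzero and backward uniqueness holds at $\{t_i\}_{i=1}^m$. The latter means that $y(t_1;y_0)=\dots=y(t_m;y_0)=0$ forces $y_0=0$. Their method therefore begins with the selection of instants having this property. They carry out the selection for nonpositive kernels and for some explicit ones, and observe that a real analytic kernel excludes only countably many instants. General kernels are left open in \cite[Remark 1.4]{MWZ}.

Other work on \eqref{eq} and related equations has mostly addressed the location of the observation in space. Failure of null controllability from fixed regions was shown in \cite{GI,HP}, and recently for space-dependent kernels in \cite{SV}. Moving regions were used in \cite{CZZ}. For analytic kernels, the admissible space-time sets were characterized in \cite{WZZ2} by means of the flow decomposition of \cite{WZZ1}; uniqueness is obtained there from analyticity in time. On the whole space, uniqueness from one instant was proved for a related equation in \cite{VNTN}. That proof discards a null set of frequencies, which cannot be done when the spectrum is discrete. We know of no earlier result that identifies the time windows on which the failure of backward uniqueness for \eqref{eq} is bounded uniformly in the kernel.

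We need some notation. Let $\Lambda$ be the set of \emph{distinct} Dirichlet eigenvalues of $-\Delta$ in $\Omega$, and let $y_{0,\lambda}$ be the component of $y_0$ in the eigenspace of $\lambda$. Then
\[
\|y_0\|_{\mathcal H^s}^2:=\sum_{\lambda\in\Lambda}\lambda^s\|y_{0,\lambda}\|_{L^2(\Omega)}^2,
\qquad y(t;y_0)=\sum_{\lambda\in\Lambda}x_\lambda(t)\,y_{0,\lambda},
\]
where the \emph{mode} $x_\lambda$ solves
\begin{equation}\label{mode}
x_\lambda'+\lambda x_\lambda+M*x_\lambda=0,\qquad x_\lambda(0)=1.
\end{equation}
Here $*$ is convolution on $[0,+\infty)$. The $k$-th convolution power of $M$ is written $M^{*k}$.

\begin{definition}(Schedules and lost eigenvalues)
$(i)$ A \emph{schedule} is a set
\[
E=\bigcup_{j=1}^J[T_j,S_j],\qquad 0<T_1<S_1<T_2<\dots<T_J<S_J<+\infty.
\]
We put $L:=\min_j(S_j-T_j)$ and $\kappa=\kappa(E):=\lceil S_J/L\rceil$.

$(ii)$ An eigenvalue $\lambda\in\Lambda$ is \emph{lost} on $E$ if $x_\lambda$ vanishes identically on $E$. The set of lost eigenvalues is denoted by $\Lambda_M(E)$, and
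\[
N^*(E):=\sup\{\#\Lambda_M(E):M\text{ satisfies }(\mathcal C)\}.
\]
\end{definition}

\begin{remark}
The component of $y_0$ belonging to a lost eigenvalue cannot be recovered from samples taken in $E$, whatever their number and whatever the regions. In particular, one lost eigenvalue rules out \eqref{MWZineq} for all instants in $E$.
\end{remark}

\begin{definition}(Progression condition)
A schedule $E$ satisfies the \emph{progression condition} if
\begin{equation}\label{PC}
E\cap\{\tau,2\tau,3\tau,\dots\}\neq\emptyset\quad\text{for each }\tau\in(0,T_1).
\end{equation}
\end{definition}

\begin{remark}
$(i)$ A single window $[T,S]$ satisfies \eqref{PC} if and only if $S\ge2T$.

$(ii)$ For several windows the condition is arithmetic. The schedule $[3,5]\cup[a,a+2]$ satisfies it for $a=7$ and $a=10$. It violates it for $a=6$ (take $\tau=2.8$) and for $a=8$ (take $\tau=2.6$).
\end{remark}

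The first main result is the following criterion.

\begin{theorem}\label{thm1}
For each schedule $E$, the statements below are equivalent:
\begin{itemize}
\item[(i)] $E$ satisfies the progression condition.
\item[(ii)] $\#\Lambda_M(E)<18\,\kappa(E)$ for every kernel $M$ satisfying $(\mathcal C)$.
\item[(iii)] $\Lambda_M(E)$ is finite for every $M\in C_c^\infty(\mathbb R^+)$.
\item[(iv)] $\#\Lambda_M(E)$ stays bounded as $M$ ranges over the kernels in $C^\infty([0,+\infty))$ that equal $-1$ on $E$.
\end{itemize}
\end{theorem}

\begin{remark}
$(i)$ The bound in (ii) depends neither on $\Omega$ nor on the size of $M$. It counts eigenvalues without multiplicity.

$(ii)$ Suppose that \eqref{PC} fails. By (iv), arbitrarily many eigenvalues can then be lost even when the other requirement of \cite[Theorem 1.9]{MWZ}, namely $M(t_i)\ne0$, holds at every admissible instant. If moreover $n=1$, there is a kernel in $C_c^\infty(\mathbb R^+)$ for which all solutions vanish throughout $E$; see Proposition \ref{prop-fail}.
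\end{remark}

The second main result shows that some loss is always possible and that the linear order in (ii) cannot be lowered.

\begin{theorem}\label{thm2}
The following assertions hold:
\begin{itemize}
\item[(i)] $N^*(E)\ge1$ for every schedule $E$.
\item[(ii)] $N^*([T,S])=1$ if $S\ge2T$, and $N^*([T,S])=+\infty$ if $T<S<2T$.
\item[(iii)] For each integer $\kappa\ge4$, there is a schedule $E$ with two windows that satisfies the progression condition and has
\[
\kappa(E)=\kappa,\qquad \kappa-2\le N^*(E)<18\kappa.
\]
\end{itemize}
\end{theorem}

The third one gives what remains of \eqref{MWZineq} under the progression condition.

\begin{theorem}\label{thm3}
Let $E$ satisfy the progression condition. Let $M$ satisfy $(\mathcal C)$, with $M\not\equiv0$ on $[0,S_1]$. Then there is a least $k\in\mathbb N^+$ such that $M^{*k}\not\equiv0$ on $E$. Moreover, there are $t_1,\dots,t_m\in E$ and $C>0$ such that
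\begin{equation}\label{ineq}
C^{-1}\|y_0\|_{\mathcal H^{-2k-2}}\le\sum_{i=1}^m\|y(t_i;y_0)\|_{L^2(\Omega)}\le C\|y_0\|_{\mathcal H^{-2k-2}}
\end{equation}
for every $y_0\in L^2(\Omega)$ orthogonal to the eigenspaces of the fewer than $18\kappa(E)$ lost eigenvalues.
\end{theorem}

\begin{remark}
$(i)$ When $M\not\equiv0$ on $E$, we have $k=1$, and the norm is that of \eqref{MWZineq}. In the excluded case $M\equiv0$ on $[0,S_1]$, we have $x_\lambda(T_1)=e^{-\lambda T_1}$, so the sample at $T_1$ determines $y_0$.

$(ii)$ The instants, their number and the constant $C$ depend on $M$, $E$ and $\Omega$. We claim no uniform bound for $m$ or $C$. Nor do we determine the best constant in place of $18$.
\end{remark}

The new points of this paper are the following:
\begin{itemize}
\item[(i)] The progression condition is identified as the exact condition for a loss that is bounded independently of the kernel.
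\item[(ii)] Among schedules satisfying it, the worst loss is determined up to an absolute factor as a function of $\kappa$. For single windows it is determined exactly.
\item[(iii)] The upper bound comes from a theorem on functions whose convolution powers have common gaps (Proposition \ref{prop-gap}).
\end{itemize}

Two ideas in the proof of Proposition \ref{prop-gap} are borrowed from Diophantine approximation. Hankel matrices are used to extract a polynomial of small height from approximations to successive powers, as in Davenport and Schmidt \cite{DS}; see also \cite{Lau,BB}. Differentiation is used to exclude very good approximations to algebraic elements, an idea found in Kolchin \cite{Kol}. We apply both in Mikusi\'nski's convolution field \cite{Mik}. Measures whose convolution powers are prescribed on a half-line were studied in \cite{Ost,Kwa}, whereas our gaps are bounded intervals.

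Section \ref{sec-height} sets up a height on a field of convolution quotients. Section \ref{sec-gap} proves the gap theorem, and Section \ref{sec-ex} constructs the kernels. The main theorems are proved in Section \ref{sec-proof}. Section \ref{sec-free} compares them with the case of unrestricted instants.

\section{Heights in the convolution field}\label{sec-height}

In this section and the next, products and powers are convolutions, and $1$ is the Dirac mass at $0$. Let
\[
\mathcal R:=\mathbb C\cdot1\oplus L^1_{loc}([0,+\infty);\mathbb C),\qquad v(f):=\inf\supp f,\quad v(0):=+\infty.
\]
We use two theorems of Titchmarsh \cite{Tit}.
\begin{itemize}
\item[(T1)] For $f,g\in L^1_{loc}([0,+\infty))$, one has $v(fg)=v(f)+v(g)$. By reflection, $\max\supp$ is also additive on nonzero integrable functions with compact support.
\item[(T2)] Let $f\neq0$ be integrable, and let the convex hull of its support be $[\alpha,\beta]$. Then $\hat f(z):=\int f(t)e^{-zt}dt$ has $(\beta-\alpha)r/\pi+o(r)$ zeros in $|z|\le r$.
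\end{itemize}
An element $c\cdot1+f$ with $c\ne0$ is invertible in $\mathcal R$, by the theory of Volterra equations. Hence $v$ is additive on products throughout $\mathcal R$. So $\mathcal R$ is an integral domain, and $v$ extends to a valuation on its fraction field $\mathbb F$. Put $\mathcal O:=\{a\in\mathbb F:v(a)\ge0\}$.

Multiplication by $-t$ is a derivation $D$ of $\mathcal R$. It extends to $\mathbb F$ by the quotient rule, and
\begin{equation}\label{vD}
v(Da)\ge v(a)\quad\text{for each }a\in\mathbb F.
\end{equation}
Let $\K\subset\mathbb F$ be the field of quotients of compactly supported integrable functions. The Laplace transform identifies $\K$ with a field of meromorphic functions of order at most one, and $D$ with $d/dz$. In particular, the kernel of $D$ in $\K$ is $\mathbb C$.

For a finite family $\mathbf a=(a_i)$ in $\K$, let $p_z\ge0$ be the largest order of a pole of the $a_i$ at $z$, and set
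\[
\mathcal T(r,\mathbf a):=\frac1{2\pi}\int_0^{2\pi}\max_i\log^+|a_i(re^{\mathrm i\varphi})|\,d\varphi+p_0\log r+\sum_{0<|z|<r}p_z\log\frac r{|z|}.
\]
For one function this is the Nevanlinna characteristic \cite{Hay}. It is $O(r)$, because the $a_i$ are quotients of entire functions of exponential type. We fix a Banach limit and define the \emph{height} $H(\mathbf a)$ as its value on the sequence $(\pi\mathcal T(r,\mathbf a)/r)_{r\in\mathbb N^+}$.

For $0\neq P\in\K[X]$, let $H(P)$ be the height of the family of coefficients of $P/c$, where $c$ is a nonzero coefficient of $P$. By Jensen's formula, the choice of $c$ does not matter. We call $P$ \emph{normalized} if its coefficients lie in $\mathcal O$ and one of them is $1$. Every $P\neq0$ becomes normalized on division by a coefficient of least valuation.

\begin{lemma}\label{lem-height}
The height has the following properties.
\begin{itemize}
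\item[(a)] Suppose each member of $\mathbf b$ is a polynomial with complex coefficients, of degree at most $p$ in $\mathbf a$ and at most $q$ in $\tilde{\mathbf a}$. Then $H(\mathbf b)\le pH(\mathbf a)+qH(\tilde{\mathbf a})$. Also, $H(\mathbf a,D\mathbf a)\le2H(\mathbf a)$.
\item[(b)] Let $a_0,\dots,a_s$ be integrable functions. If they are supported in $[0,T]$, then $H(a_0,\dots,a_s)\le T$. If they are supported in a common interval of length at most $T$ and $a_0\ne0$, then $H(a_1/a_0,\dots,a_s/a_0)\le T$.
\item[(c)] If $0\ne a\in\K$, then $v(a)\le H(a)$. If $a$ is integrable with compact support, then $\supp a\subset[0,H(a)]$.
\item[(d)] $H(PQ)=H(P)+H(Q)$ for nonzero $P,Q\in\K[X]$. If $Q^{[\nu]}$ is the monic polynomial whose roots are the $\nu$-th powers of those of $Q$, with multiplicity, then $H(Q^{[\nu]})=\nu H(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows by comparing moduli and pole orders. For the second, differentiation at most doubles the order of a pole. In addition, the circular means of $\log^+|a_i'/a_i|$, for $a_i\ne0$, are $O(\log r)$ by the lemma on the logarithmic derivative \cite[Chapter 2]{Hay}.

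(b) If the supports lie in $[0,T]$, then $|a_i(z)|\le C\exp(T\max\{0,-\operatorname{Re}z\})$. The mean of the exponent over $|z|=r$ is $Tr/\pi$, which proves the first claim. For the second, a common translation leaves the quotients unchanged and moves the supports into $[0,T]$. By Jensen's formula for $a_0$, the quantity $\mathcal T(r,(a_i/a_0)_i)$ is at most the mean of $\max_{0\le i\le s}\log|a_i|$ plus a constant.

(c) Let $f,\alpha,\beta$ be as in (T2), and put $h_f(\varphi):=\max\{-\alpha\cos\varphi,-\beta\cos\varphi\}$. Then $\log|\hat f(re^{\mathrm i\varphi})|\le rh_f(\varphi)+C$. By (T2) and Jensen's formula, both sides have mean $(\beta-\alpha)r/\pi+o(r)$. Hence
\[
r^{-1}\log|\hat f(re^{\mathrm i\varphi})|\to h_f(\varphi)\quad\text{in }L^1(0,2\pi).
\]
Integration over the left half-circle gives $H(f)\ge\beta$. For $a=f/g$, integration over the right half-circle gives $H(1/a)\ge v(f)-v(g)=v(a)$. Finally, $H(1/a)=H(a)$ by Jensen's formula.

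(d) We may take the polynomials monic. At a point $z$ where the coefficients are finite, their largest $\log^+$ modulus equals the sum of the $\log^+$ moduli of the roots, up to an error bounded in terms of the degree. At every point $z$, the largest pole order of the coefficients equals the sum of the pole orders of the roots, viewed as Puiseux series. Both sums over the roots are additive under multiplication of polynomials. Both are multiplied by $\nu$ on passing from $Q$ to $Q^{[\nu]}$. The claims follow from the linearity of the Banach limit.
\end{proof}

\section{Common gaps of convolution powers}\label{sec-gap}

We first note that the progression condition implies the following property:
\begin{equation}\label{PC2}
\text{for each }\tau\in(0,S_1),\text{ there are }k\in\mathbb N^+\text{ and }j\text{ with }T_j\le k\tau<S_j.
\end{equation}
For $\tau\ge T_1$, take $k=j=1$. If \eqref{PC2} failed for some $\tau<T_1$, then the multiples of a slightly larger number would all avoid $E$.

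The result of this section is the following proposition. When all $\mu_i$ are zero, its hypothesis says that the first $N$ convolution powers of $f$ vanish on $E$.

\begin{proposition}\label{prop-gap}
Let $E$ satisfy the progression condition, and let $N\ge18\kappa$ be an integer. Let $\mu_1=0$ and $\mu_2,\dots,\mu_N\in\mathbb C$, and put $\Pi_i(X):=\prod_{l=1}^i(1+\mu_lX)$. Suppose that $f\in L^1_{loc}([0,+\infty))$ has $v(f)=0$ and that
\begin{equation}\label{gaphyp}
\frac{f\,P(f)}{\Pi_N(f)}=0\ \text{ a.e. on }E\quad\text{for each }P\in\mathbb C[X]\text{ with }\deg P<N.
\end{equation}
Then $f=0$ a.e. on $[T_1/(N-2\kappa),S_1]$.
\end{proposition}

\begin{proof}
Write $T:=T_1$, $S:=S_1$ and $\nu:=N-2\kappa\ge16\kappa$. The element $g:=f/\Pi_N(f)$ is a locally integrable function with $v(g)=0$.

For each $j$, define a $\K$-linear form $\ell_j$ on the polynomials of degree less than $N$ as follows: $\ell_j(X^i)$ is the function equal to $gf^i$ on $[0,T_j]$ and to zero elsewhere. By \eqref{gaphyp},
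\begin{equation}\label{approx}
v\big(\ell_j(P)-gP(f)\big)\ge S_j\quad\text{when the coefficients of }P\text{ lie in }\K\cap\mathcal O.
\end{equation}

We shall combine \eqref{approx} with an estimate for determinants. Let an $r\times r$ matrix $G$ be the sum of a matrix of rank at most one, with entries of valuation at least $\sigma$, and a matrix with entries of valuation at least $S_j\ge\sigma$. When $\det G$ is expanded multilinearly, the terms containing two columns of the first matrix vanish. Therefore
\begin{equation}\label{rankone}
v(\det G)\ge\sigma+(r-1)S_j.
\end{equation}
The argument has five steps.

\step{Step 1. We find a monic $Q\in\K[X]$ of degree $d\ge1$ such that}
\begin{equation}\label{Q}
\ell_1(Q)=0,\qquad dL<S,\qquad \nu H(Q)\le T.
\end{equation}

Let $c_i:=\ell_1(X^i)$ and $r:=\lceil S/L\rceil\le\kappa$. Consider the matrix $(c_{a+b})$ with rows $0\le a<r$ and columns $0\le b\le N-\kappa$. Each $r\times r$ minor is an integrable function supported in $[0,rT]$. By \eqref{approx} and \eqref{rankone}, its valuation is at least $(r-1)S$. Since $r(S-T)\ge S$, we have $(r-1)S\ge rT$, so the minor is zero. Thus the rows are dependent over $\K$.

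Let $d\le r-1$ be the index of the first row that lies in the span of the preceding ones. Then $dL<S$, and $d\ge1$ because $c_0\ne0$. The linear relation gives a monic $Q$ of degree $d$ with $\ell_1(QX^b)=0$ for $0\le b\le N-\kappa$.

Let $\Gamma$ be the companion matrix of $Q$, and let $\mathbf c_b:=(c_b,\dots,c_{b+d-1})^\top$. Then $\mathbf c_b=\Gamma^b\mathbf c_0$ for $0\le b\le N-\kappa$. These vectors span $\K^d$, since the first $d$ rows are independent. By the Cayley--Hamilton theorem, the first $d$ of them already span it. With $G_b:=(c_{a+a'+b})_{0\le a,a'<d}$, it follows that $G_0$ is invertible and $G_\nu=\Gamma^\nu G_0$. Hence
\[
\det(XG_0-G_\nu)=\det G_0\cdot Q^{[\nu]}(X).
\]
For each complex value of $X$, the left side has valuation at least $(d-1)S$, by \eqref{approx} and \eqref{rankone}. By interpolation, so do its coefficients. They are therefore integrable functions supported in $[(d-1)S,dT]$, an interval of length at most $T$. Lemma \ref{lem-height}(b),(d) yields $\nu H(Q)\le T$.

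\step{Step 2. We select an irreducible factor of $Q$.}

Let $R_1,\dots,R_s$ be the normalized irreducible factors of $Q$, listed with multiplicity. Their product is a scalar multiple of $Q$ with coefficients in $\mathcal O$. From \eqref{approx}, \eqref{Q} and Lemma \ref{lem-height}(d), we get
\[
\sum_iv(R_i(f))\ge S,\qquad\sum_i\big(L\deg R_i+\nu H(R_i)\big)<2S.
\]
Hence there is a factor $R$ for which $e:=\deg R$, $h:=H(R)$ and $\tau:=v(R(f))\in(0,+\infty]$ satisfy
\begin{equation}\label{R}
2\tau>eL+\nu h,\qquad h\le T/\nu<L/16.
\end{equation}
The last inequality uses $T<\kappa L$ and $\nu\ge16\kappa$.

\step{Step 3. We use the progression condition to show that $\tau\ge S$.}

Suppose that $\tau<S$. By \eqref{PC2}, we have $T_j\le k\tau<S_j$ for some $k$ and $j$. Since $2(k+1)\tau\le4k\tau<4\kappa L$, it follows from \eqref{R} that
\begin{equation}\label{q}
q:=(k+1)e<4\kappa,\qquad(k+1)h<L/4.
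\end{equation}
For $0\le i<N-q$, the element $\ell_j(R^{k+1}X^i)$ has valuation at least $\min\{(k+1)\tau,S_j\}\ge T_j+L/2$. By Lemma \ref{lem-height}(a),(b), its height is at most $T_j+(k+1)h<T_j+L/4$. By Lemma \ref{lem-height}(c), it is zero. Thus
\begin{equation}\label{kill}
\ell_j\text{ vanishes on all multiples of }R^{k+1}\text{ of degree less than }N.
\end{equation}
On the other hand, $\ell_j(R^k)\ne0$, because its valuation is $k\tau$ by \eqref{approx}.

We claim that $G:=(\ell_j(R^kX^{a+b}))_{0\le a,b<e}$ is invertible. Otherwise there is $A\neq0$ with $\deg A<e$ and $\ell_j(R^kAB)=0$ whenever $\deg B<e$. Since $R$ is irreducible, we may choose $B$ with $AB\equiv1$ modulo $R$. Then \eqref{kill} gives $\ell_j(R^k)=0$, which is false. This proves the claim. Also, by \eqref{approx} and \eqref{rankone} with $\sigma=T_j$,
\begin{equation}\label{vG}
v(\det G)\ge T_j+(e-1)S_j.
\end{equation}

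Now let $\Theta:=\det(\ell_j(X^{a+b}))_{0\le a,b<q}$, which is defined because $2q<N$. Write the bilinear form $(A,B)\mapsto\ell_j(AB)$ in the basis $X^aR^b$, where $0\le a<e$ and $0\le b\le k$. By \eqref{kill}, the block with indices $(b,b')$ is zero for $b+b'>k$, and it equals $G$ for $b+b'=k$. The change of basis has determinant $\rho^{ek(k+1)/2}$, where $\rho$ is the leading coefficient of $R$. Consequently,
\[
\rho^{ek(k+1)}\,\Theta=\pm(\det G)^{k+1}.
\]
So $\Theta$ is a nonzero integrable function supported in $[0,qT_j]$, and therefore $v(\Theta)<qT_j$. Together with \eqref{vG}, this gives
\begin{equation}\label{contra}
(e-1)L<ek\,v(\rho).
\end{equation}
If $e\ge2$, then \eqref{contra} is impossible, since $kv(\rho)\le kh<L/4$. If $e=1$, then \eqref{contra} says that $v(\rho)>0$. As $R$ is normalized, this forces $R=\rho X+1$ and $\tau=0$, contrary to \eqref{R}. Hence $\tau\ge S$.

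\step{Step 4. We derive a differential identity modulo $R$.}

For $\deg P<e$, put $\ell(P):=\ell_1(P\,\Pi_N/\Pi_e)$. For $0\le i<e$, the function $u_i:=\ell(X^i)$ is the truncation of $f^{i+1}/\Pi_e(f)$ to $[0,T]$. Since $\mu_1=0$, we have $\deg\Pi_e<e$, and $u:=\ell(\Pi_e)$ is the truncation of $f$ to $[0,T]$.

Let a prime denote $d/dX$, and let $D$ act on polynomials through their coefficients. The derivation
\[
\partial P:=R'\,DP-P'\,DR
\]
raises degrees by at most $e-1$. With $\ell$ acting in the variable $Z$, define
\[
Y(X):=\ell\Big(\frac{R(X)-R(Z)}{X-Z}\Big),\quad U:=\Pi_eY,\quad V:=XR',\quad W:=V\partial U-U\partial V.
\]
Then $\deg W\le4e-3$. The coefficients of $W$ are linear in the family $(u_i,Du_i)_i$ and cubic in the coefficients of $R$ and $DR$. We claim that
\begin{equation}\label{divides}
R\text{ divides }W\text{ in }\K[X].
\end{equation}

First we compute with coefficients in $\mathcal O/\mathfrak a$, where $\mathfrak a:=\{a\in\mathbb F:v(a)\ge S\}$. By \eqref{vD}, $D$ acts on this ring. By Step 3, $R(f)=0$ there. So $R=\zeta\tilde R$, with $\zeta:=X-f$ and $\deg\tilde R\le e-1$. By \eqref{approx}, $Y=f\tilde R/\Pi_e(f)$. In particular, $U(f)=f\tilde R(f)=V(f)$. We may thus write
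\[
U=\alpha\tilde R,\qquad V-U=\gamma\zeta,\qquad\deg\alpha\le e-1,\quad\deg\gamma\le2e-2.
\]
With $\beta:=\tilde R'D\zeta-D\tilde R$, the product rule gives $\partial\zeta=\beta\zeta$ and $\partial\tilde R=-\beta\tilde R$. Hence
\[
W=(V-U)\partial U-U\partial(V-U)=R\,\big(\gamma\,\partial\alpha-\alpha\,\partial\gamma-2\alpha\beta\gamma\big).
\]
Lifting the last factor, we obtain $B\in\mathcal O[X]$ with $\deg B\le4e-4$ and $W-BR\in\mathfrak a[X]$.

Next let $\Sigma\in\K$ be the determinant of size $6e$ whose columns are the coefficient vectors of $X^aW$ $(0\le a<e)$ and $X^bR$ $(0\le b<5e)$. Column operations replace $W$ by $W-BR$, so $v(\Sigma)\ge eS$. Moreover, $\Sigma$ has degree at most $e$ in $(u_i,Du_i)_i$, and degree at most $3e+5e$ in the coefficients of $R$ and $DR$. By Lemma \ref{lem-height}(a),(b) and \eqref{R},
\[
H(\Sigma)\le eT+16eh<e(T+L)\le eS.
\]
Lemma \ref{lem-height}(c) now gives $\Sigma=0$. So $R$ divides $AW$ for some $A\neq0$ of degree less than $e$. As $R$ is irreducible, \eqref{divides} follows.

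\step{Step 5. We bound the support of $u$.}

Let $\xi_1,\dots,\xi_e$ be the roots of $R$ in a splitting field, to which $D$ extends uniquely. They are simple. They are also nonzero, since $R=X$ would give $\tau=v(f)=0$.

Differentiating $R(\xi_1)=0$, we find $D(P(\xi_1))=(\partial P)(\xi_1)/R'(\xi_1)$ for $P\in\K[X]$. By \eqref{divides}, the element $w:=U(\xi_1)/V(\xi_1)$ then satisfies $Dw=0$. If $F$ is the monic minimal polynomial of $w$ over $\K$, then $DF$ has smaller degree and vanishes at $w$. Hence $DF=0$, so $F\in\mathbb C[X]$ and $w\in\mathbb C$. It follows that $R$ divides $U-wV$, that is,
\[
U(\xi_i)=w\,\xi_iR'(\xi_i),\qquad i=1,\dots,e.
\]
Extend $\ell$ linearly over the splitting field, and apply it to Lagrange's formula
\[
\Pi_e(Z)=\sum_{i=1}^e\frac{\Pi_e(\xi_i)}{R'(\xi_i)}\,\frac{R(Z)}{Z-\xi_i}.
\]
The result is
\[
u=\sum_{i=1}^e\frac{U(\xi_i)}{R'(\xi_i)}=w\sum_{i=1}^e\xi_i.
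\]
Up to sign, the last sum is the quotient of a coefficient of $R$ by the leading one. Thus $H(u)\le h\le T/\nu$, and Lemma \ref{lem-height}(c) gives $\supp u\subset[0,T/\nu]$. Finally, $f=0$ a.e. on $[T,S]$, by \eqref{gaphyp} with $P=\Pi_N$. This proves the proposition.
\end{proof}

\section{Kernels with prescribed lost eigenvalues}\label{sec-ex}

We return to writing $*$ for convolution. Both constructions in this section add narrow bumps to a background kernel $M_0$. Let $p$ be the mode of $M_0$ for an eigenvalue $\lambda$, and let $M=M_0+\sum_im_i$ with finitely many $m_i\in C_c^\infty(\mathbb R^+)$. Variation of constants gives $x_\lambda=p-p*(\sum_im_i)*x_\lambda$. Hence
\begin{equation}\label{series}
x_\lambda=p+\sum_{k\ge1}(-1)^k\sum_{i_1,\dots,i_k}p*(p*m_{i_1})*\dots*(p*m_{i_k}),
\end{equation}
and the sum is locally finite. We call $i_1+\dots+i_k$ the \emph{weight} of a term.

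In our applications $p(t)=\sum_\beta c_\beta e^{-\beta t}$, with one or two real exponents $\beta$ and $c_\beta\neq0$. Then $p*p=\sum_\beta(c_\beta^2t+d_\beta)e^{-\beta t}$ for some constants $d_\beta$. Therefore the moment conditions
\begin{equation}\label{moments}
\int m(s)e^{\beta s}ds=0,\qquad\int s\,m(s)e^{\beta s}ds=-1/c_\beta\quad\text{for each exponent }\beta
\end{equation}
imply that
\begin{equation}\label{bump}
p*m=0\quad\text{and}\quad p*p*m=p\quad\text{on }[\max\supp m,+\infty).
\end{equation}
The functions $e^{\beta s}$ and $se^{\beta s}$, with $\beta$ ranging over a finite set, are linearly independent on every interval. So finitely many such moments can be prescribed arbitrarily for a real test function supported in any given open interval.

For infinitely many exponents we use the following known result, a special case of \cite[Theorem 1.2]{ABGT}.

\begin{lemma}\label{lem-bi}
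Let $0<\lambda_1<\lambda_2<\cdots$ satisfy
\begin{equation}\label{sparse}
\inf_k(\lambda_{k+1}-\lambda_k)>0,\qquad\sum_k1/\lambda_k<+\infty.
\end{equation}
For each $\delta>0$ there are real functions $\theta_k\in L^2(0,\delta)$ such that
\[
\int_0^\delta\theta_k(s)e^{-\lambda_ls}ds=0,\qquad
\int_0^\delta\theta_k(s)\,se^{-\lambda_ls}ds=\begin{cases}1,&k=l,\\0,&k\ne l,\end{cases}
\]
and $\|\theta_k\|_{L^2(0,\delta)}\le C(\varepsilon,\delta)e^{\varepsilon\lambda_k}$ for every $\varepsilon>0$.
\end{lemma}

\begin{proposition}\label{prop-fail}
Suppose that the schedule $E$ violates the progression condition.
\begin{itemize}
\item[(i)] Every finite subset of $\Lambda$ is contained in $\Lambda_M(E)$ for some smooth kernel $M$ equal to $-1$ on $E$.
\item[(ii)] Every sequence in $\Lambda$ satisfying \eqref{sparse} is contained in $\Lambda_M(E)$ for some $M\in C_c^\infty(\mathbb R^+)$. When $n=1$, this applies to the whole of $\Lambda$.
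\end{itemize}
\end{proposition}

\begin{proof}
Take $\tau\in(0,T_1)$ whose multiples avoid $E$, and let $I:=\lfloor S_J/\tau\rfloor$. Choose $\tau'>\tau$ so that the intervals $[i\tau,i\tau']$, $1\le i\le I$, are disjoint from $E$.

\step{Step 1. We show that $\lambda$ is lost for $M=M_0+\sum_{i=1}^Im_i$ if each $m_i\in C_c^\infty((i\tau,i\tau'))$ satisfies \eqref{bump}.}

By \eqref{bump}, $p*m_i$ is supported in $[i\tau,i\tau']$, and $p*(p*m_i)-p$ is supported in $[0,i\tau']$. By induction on $k$, a product $p*(p*m_{i_1})*\dots*(p*m_{i_k})$ of weight $\sigma$ therefore vanishes on $[0,\sigma\tau]$ and equals $p$ on $[\sigma\tau',+\infty)$.

Let $t\in E$ and $b:=\lfloor t/\tau\rfloor$. Then $1\le b\le I$ and $b\tau'<t<(b+1)\tau$. An integer $\sigma$ is an ordered sum of $k$ positive integers in $\binom{\sigma-1}{k-1}$ ways. So \eqref{series} gives
\[
x_\lambda(t)=p(t)\bigg(1+\sum_{\sigma=1}^b\sum_{k=1}^\sigma(-1)^k\binom{\sigma-1}{k-1}\bigg)=0,
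\]
because the inner sum is $-1$ for $\sigma=1$ and $0$ for $\sigma\ge2$.

\step{Step 2. We prove (i).}

Take $M_0\equiv-1$, so that $M=-1$ on $E$. The exponents of $p$ are the two real roots $\beta_\pm$ of $\beta^2-\lambda\beta-1$, with coefficients $c_\pm=\pm\beta_\pm/(\beta_+-\beta_-)\ne0$. Since $\lambda=\beta_\pm-1/\beta_\pm$, different eigenvalues have different exponents. Hence each $m_i$ can be chosen to satisfy \eqref{moments} for all the given eigenvalues at once, and Step 1 applies.

\step{Step 3. We prove (ii).}

Take $M_0\equiv0$, so that $p(t)=e^{-\lambda t}$. Write $(i\tau,i\tau')=(a,a+2\delta)$. Choose a nonnegative $\phi\in C_c^\infty((a,a+\delta))$ with integral $1$, and put $\Phi_k:=\int\phi(s)e^{\lambda_ks}ds\ge1$. By Lemma \ref{lem-bi}, the series
\[
\psi(s):=\sum_k\Phi_k^{-1}e^{-\lambda_k\delta}\,\theta_k(\delta-s)
\]
converges in $L^2(0,\delta)$. Extend $\psi$ by zero. Then $\int\psi e^{\lambda_ks}ds=0$ and $\int s\,\psi e^{\lambda_ks}ds=-1/\Phi_k$ for all $k$. So $m_i:=\phi*\psi$ lies in $C_c^\infty((a,a+2\delta))$ and satisfies \eqref{moments} for every $\lambda_k$. Step 1 applies again. When $n=1$, the eigenvalues are $(k\pi/|\Omega|)^2$, and they satisfy \eqref{sparse}.
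\end{proof}

Under the progression condition, the bumps cannot all be kept away from $E$. In the next construction one of them lies inside a window, and the terms of its weight are made to cancel for the chosen eigenvalues.

\begin{proposition}\label{prop-two}
Let $\kappa\ge4$ be an integer, and put $b:=\kappa-1$, $\eta:=1/(2\kappa)$ and
\[
E:=[1+\eta,2]\cup[b-\tfrac12+\eta,b+\tfrac12].
\]
Then $E$ satisfies the progression condition and $\kappa(E)=\kappa$. Any $\kappa-2$ elements of $\Lambda$ belong to $\Lambda_M(E)$ for some $M\in C_c^\infty(\mathbb R^+)$.
\end{proposition}

\begin{proof}
Both windows have length $1-\eta$, and $(b+\frac12)/(1-\eta)=\kappa$. If $\tau\le1-\eta$, some multiple of $\tau$ lies in the first window. If $1-\eta<\tau\le1$, then $2\tau$ does. If $1<\tau<1+\eta$, then $b\tau$ lies in the second window. This proves the first assertion.

Let $N:=b-1=\kappa-2$, let $\lambda_1,\dots,\lambda_N\in\Lambda$ be distinct, and put $p_l(t):=e^{-\lambda_lt}$. We take $M_0\equiv0$ and build $M$ in two steps.

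\step{Step 1. We choose $m_1,\dots,m_b$ so that the terms of weight $b$ cancel.}

Let $s_0,\dots,s_N$ be the elementary symmetric polynomials in $N$ variables. There are real homogeneous polynomials $r_1=1,r_2,\dots,r_b$ in these variables, with $r_i$ of degree $i-1$, such that
\begin{equation}\label{sym}
\sum_{i_1+\dots+i_k=b}r_{i_1}\cdots r_{i_k}=s_{b-k},\qquad k=1,\dots,b.
\end{equation}
Indeed, the case $k=b$ reads $1=1$. For $k<b$, the left side is $k\,r_{b-k+1}$ plus terms of degree $b-k$ involving only $r_1,\dots,r_{b-k}$. So the equations with $k=b-1,\dots,1$ determine $r_2,\dots,r_b$ in turn.

Choose $m_1\in C_c^\infty((1,1+\eta))$ satisfying \eqref{moments} for all $p_l$. Then each $q_l:=p_l*m_1$ is smooth and supported in $[1,1+\eta]$. Evaluating polynomials in the convolution ring, we define
\[
m_i:=m_1^{*i}*r_i(p_1,\dots,p_N)=m_1*r_i(q_1,\dots,q_N),\qquad i=2,\dots,b.
\]
Both $m_i$ and $p_l*m_i=q_l*r_i(q_1,\dots,q_N)$ are smooth and supported in $[i,i(1+\eta)]$.

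Let $p$ be one of the $p_l$. By \eqref{sym}, the terms of weight $b$ in \eqref{series} add up to
\begin{align*}
&\sum_{k=1}^b(-1)^kp^{*(k+1)}*m_1^{*b}*s_{b-k}(p_1,\dots,p_N)\\
&\qquad=-p^{*2}*m_1^{*b}*(p_1-p)*\dots*(p_N-p)=0.
\end{align*}

\step{Step 2. We remove the terms of lower weight with one more bump.}

For $p=p_l$, each term of weight at most $b-1$ is the convolution of $p_l$ with a function supported in $[0,(b-1)(1+\eta)]\subset[0,b-\frac12]$. Hence the sum of $p_l$ and these terms equals $a_lp_l$ on $[b-\frac12,+\infty)$, for some $a_l\in\mathbb R$. Choose $\tilde m\in C_c^\infty((b-\frac12,b-\frac12+\eta))$ with
\[
\int\tilde m(s)e^{\lambda_ls}ds=0,\qquad\int s\,\tilde m(s)e^{\lambda_ls}ds=-a_l,\qquad l=1,\dots,N,
\]
and let $M:=m_1+\dots+m_b+\tilde m$.

On the first window, \eqref{series} reduces to $p_l-p_l*p_l*m_1$, which vanishes by \eqref{bump}. On the second window, all terms of weight greater than $b$ vanish. So do all terms containing $\tilde m$ and at least one further bump, since they are supported in $[b+\frac12,+\infty)$. By Step 1, what remains is $a_lp_l-p_l*p_l*\tilde m=0$. Thus every $\lambda_l$ is lost.
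\end{proof}

\section{Proof of main results}\label{sec-proof}

The modes are connected with Section \ref{sec-gap} through the following lemma.

\begin{lemma}\label{lem-octave}
Let $M$ satisfy $(\mathcal C)$, and let $\lambda\ne\mu$. Then
\begin{equation}\label{resolvent}
x_\lambda-x_\mu=(\mu-\lambda)\,x_\lambda*x_\mu.
\end{equation}
Moreover, there is no $T>0$ such that both $x_\lambda$ and $x_\mu$ vanish on $[T,2T]$.
\end{lemma}

\begin{proof}
The function $x_\lambda$ solves $x'+\mu x+M*x=(\mu-\lambda)x_\lambda$ with $x(0)=1$. Variation of constants gives \eqref{resolvent}.

Suppose that both modes vanish on $[T,2T]$, and let $u$ and $w$ be their truncations to $[0,T]$. Then $u-w=(\mu-\lambda)u*w$ on $[0,2T]$. Both sides vanish after $2T$, so the identity holds on the whole half-line. The numbers $\max\supp u$ and $\max\supp w$ are positive. By (T1), the support of the right side reaches their sum. The support of the left side does not go beyond the larger of the two, which is a contradiction.
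\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Statement (ii) clearly implies (iii) and (iv). Two steps remain.

\step{Step 1. We show that (i) implies (ii).}

Suppose that $N=18\kappa$ distinct eigenvalues $\lambda_1,\dots,\lambda_N$ are lost. Put $f:=x_{\lambda_1}$ and $\mu_i:=\lambda_i-\lambda_1$. Then $v(f)=0$, and \eqref{resolvent} says that $x_{\lambda_i}=f/(1+\mu_if)$ in the ring $\mathcal R$.

The $N$ polynomials $\Pi_N(X)/(1+\mu_iX)$ have degree less than $N$. They are linearly independent, because the $\mu_i$ are distinct. So they form a basis of the polynomials of degree less than $N$, and \eqref{gaphyp} holds.

By Proposition \ref{prop-gap}, $x_{\lambda_1}$ vanishes on $[T_1/(16\kappa),S_1]$, which contains $[S_1/2,S_1]$. Exchanging $\lambda_1$ and $\lambda_2$ gives the same for $x_{\lambda_2}$. This contradicts Lemma \ref{lem-octave}.

\step{Step 2. We show that (iii) and (iv) both fail when (i) fails.}

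Since $\Lambda$ is unbounded, it contains a sequence satisfying \eqref{sparse}. Hence (iii) fails by Proposition \ref{prop-fail}(ii). Statement (iv) fails by Proposition \ref{prop-fail}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Fix $\lambda\in\Lambda$. Let $\chi\in C^\infty([0,+\infty))$ equal $1$ near $0$ and vanish on $[T_1,+\infty)$. The Volterra equation $\tilde M+\chi'*\tilde M=-\chi''$ has a smooth solution $\tilde M$. Integrating it gives $\chi'+\tilde M*\chi=0$. Therefore the kernel $M(t):=e^{-\lambda t}\tilde M(t)$ has the mode $x_\lambda(t)=e^{-\lambda t}\chi(t)$, which vanishes on $E$.

(ii) For $S\ge2T$, combine (i) with Lemma \ref{lem-octave}. For $S<2T$, the multiples of any $\tau\in(S/2,T)$ avoid $[T,S]$, and Theorem \ref{thm1} applies.

(iii) This follows from Proposition \ref{prop-two} and Theorem \ref{thm1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
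There are two steps.

\step{Step 1. We show that some convolution power of $M$ is not identically zero on $E$.}

Let $\tau:=v(M)<S_1$. If $\tau>0$, then (T1) and \eqref{PC2} give $v(M^{*i})=i\tau\in[T_j,S_j)$ for some $i$ and $j$. So $M^{*i}\not\equiv0$ on $[T_j,S_j]$.

Suppose now that $\tau=0$ and that all powers vanish on $E$. Apply Proposition \ref{prop-gap} with $f=M$ and all $\mu_i=0$, and let $N\to+\infty$. This gives $M=0$ on $(0,S_1]$, a contradiction. Hence the integer $k$ exists.

\step{Step 2. We choose the instants.}

Iteration of \eqref{mode} gives the expansion (compare \cite[Lemma 3.3]{WZZ1})
\begin{equation}\label{expansion}
x_\lambda(t)=e^{-\lambda t}+\sum_{i\ge1}(-1)^i\int_0^t\frac{s^i}{i!}e^{-\lambda s}M^{*i}(t-s)\,ds.
\end{equation}
Let $t$ be an interior point of $E$. For $i<k$, the function $M^{*i}$ vanishes near $t$, so the $i$-th term decays exponentially as $\lambda\to+\infty$. There is $B>0$ with $|M^{*i}|\le B^i$ on $[0,t]$ for all $i$. So the terms with $i>k$ contribute at most $\sum_{i>k}B^i\lambda^{-i-1}=O(\lambda^{-k-2})$. By the continuity of $M^{*k}$,
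\begin{equation}\label{asym}
\lim_{\lambda\to+\infty}\lambda^{k+1}x_\lambda(t)=(-1)^kM^{*k}(t).
\end{equation}

Choose an interior point $t_1$ of $E$ with $M^{*k}(t_1)\ne0$. By \eqref{asym}, only finitely many $\lambda\in\Lambda$ have $x_\lambda(t_1)=0$. For each of these that is not lost, add an interior point of $E$ at which $x_\lambda\neq0$. For the resulting instants $t_1,\dots,t_m$, \eqref{asym} yields $C>0$ with
\[
C^{-1}\lambda^{-2k-2}\le\sum_{i=1}^m|x_\lambda(t_i)|^2\le C\lambda^{-2k-2}\quad\text{for each }\lambda\in\Lambda\setminus\Lambda_M(E).
\]
Parseval's identity gives \eqref{ineq}. The bound on the number of lost eigenvalues is that of Theorem \ref{thm1}.
\end{proof}

\section{Further studies on unrestricted time instants}\label{sec-free}

The losses found above are caused by the restriction of the instants to $E$. Without it, one well-chosen instant suffices for every nonzero continuous kernel.

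\begin{proposition}\label{prop-one}
Let $M\not\equiv0$ satisfy $(\mathcal C)$. Then there is a nonempty open set $\mathcal G\subset\mathbb R^+$ such that \eqref{MWZineq} holds with $m=1$ and $\omega_1=\overline\Omega$ for all but countably many $t_1\in\mathcal G$.
\end{proposition}

\begin{proof}
Choose $t_*$ such that $M\not\equiv0$ on $(0,t_*)$. By \eqref{expansion}, the modes are bounded on $[0,t_*]$ uniformly in $\lambda>0$. Hence $|M*x_\lambda|\le B$ there, with $B$ independent of $\lambda$. The set
\[
\mathcal G:=\Big\{t\in(0,t_*):|M(t)|>B\int_0^t|M(s)|\,ds\Big\}
\]
is open, and it is nonempty by Gronwall's inequality.

Since $(M*x_\lambda)'=M+M*x_\lambda'$, each mode is of class $C^2$ and satisfies
\[
\Big(\frac d{dt}+\lambda\Big)^2x_\lambda=-M+M*M*x_\lambda.
\]
The right side has no zero in $\mathcal G$. At an accumulation point of zeros of $x_\lambda$, the left side vanishes by Rolle's theorem. So the zeros of each mode in $\mathcal G$ are isolated. Consequently, all but countably many $t_1\in\mathcal G$ satisfy $x_\lambda(t_1)\ne0$ for every $\lambda\in\Lambda$.

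For such $t_1$, \eqref{expansion} gives $\lambda^2x_\lambda(t_1)\to-M(t_1)\neq0$. Thus $\lambda^2|x_\lambda(t_1)|$ lies between two positive constants on $\Lambda$, and \eqref{MWZineq} follows.
\end{proof}

\begin{remark}
In \cite[Theorem 5.3]{MWZ}, it is assumed that the zero sets of the modes do not cover $\mathbb R^+$. By Proposition \ref{prop-one}, this assumption holds for every continuous kernel, the case $M\equiv0$ being trivial.
\end{remark}

\end{document}
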